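# When More Machines Cannot Help: Well-Conditioned Regularized Loss Minimization Is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed stochastic dual coordinate ascent gains from additional machines only up to a point, after which its guarantee still requires polynomially many sequential steps. We show that no algorithm can reduce this to a polylogarithmic number unless P = NC. Specifically, regularized loss minimization with the matrix elastic net is P-complete under logspace reductions, even when both the regularization parameter and the required accuracy are $n^{-1/2}$. The result holds for the square, absolute, hinge, squared hinge and logistic losses, and it covers ordinary trace-norm matrix completion. Earlier hardness proofs for convex programs need exponentially high precision or instances of quasi-polynomial size. We avoid both by tracking a computation with short fingerprints whose reliability is certified by a semidefinite constraint. The same construction shows that the Goemans–Williamson relaxation of Max-Cut is P-hard to approximate to inverse-polynomial accuracy.

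## 1 Introduction

Large learning problems are routinely spread over many machines, in the hope that more hardware will keep shortening the training time. This paper asks how far that hope can be taken for the Regularized Loss Minimization (RLM) problem

$$\min_{w\in\mathbb R^d} P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi(w^\top x_i;y_i)+\lambda g(w). \tag{1}$$

Here $\phi$ is convex in its first argument, $g$ is 1-strongly convex, and $\|x_i\|_2\le1$.

Yang [1] solves (1) by the DisDCA algorithm, which uses $K$ machines and $m$ dual updates per machine in each round. For a $(1/\gamma)$-smooth loss it needs

$$T=\tilde O\Big(\frac n{mK}+\frac1{\lambda\gamma}\Big)$$

rounds. Increasing $m$ or $K$ helps within the *effective region* $mK\lesssim n\lambda\gamma$. At the usual statistical choice $\lambda=n^{-1/2}$, the bound stays polynomial in $n$ however many machines are available.

One would like to know whether this limit belongs to the algorithm or to the problem. Ridge regression, for example, can be solved in polylogarithmic parallel time by matrix inversion [8]. We prove that for (1) in general the limit belongs to the problem, under the weakest possible complexity assumption. Our contributions are as follows.

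- RLM is P-complete at $\lambda=n^{-1/2}$ and accuracy $\epsilon_P=n^{-1/2}$, for five standard losses and the matrix elastic net. Hence these instances can be solved in polylogarithmic parallel time **if and only if** P = NC.
- The proof gives an encoding of an arbitrary computation as a semidefinite feasibility problem that has polynomial size and tolerates inverse-polynomial errors in every constraint.
- For least squares over positive semidefinite matrices, any polynomial improvement on the approximation ratio of the zero predictor is P-hard. We also obtain P-hardness of the Max-Cut relaxation with small integer weights.

The proof uses a spectral regularizer. It does not establish P-completeness for $g(w)=\frac12\|w\|_2^2$.

## 2 Related Work

Mini-batch and distributed dual methods are analyzed in [1, 2, 3, 4]. Lower bounds are known for distributed methods under a span restriction [5] and for parallel methods that access the objective through an oracle [6, 7]. These bounds do not cover algorithms that compute freely with an explicit data set. For that setting, Long and Servedio [9] asked whether large-margin halfspaces can be learned in parallel time polylogarithmic in the dimension, inverse margin and inverse error. We answer the analogous question for trace-norm regularized training.

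Linear programming is P-complete [10], even to approximate [11]. Those reductions encode each gate by a few inequalities, and errors in the two inputs of a gate can add up. A violation that is exponentially small in the circuit depth can therefore change the answer. Such instances give no hardness for (1) when $1/\lambda$ and $1/\epsilon_P$ are polynomial.

The closest earlier results come from proof systems. Fortnow and Lund [12] gave polynomial-time public-coin verifiers for P that use $o(\log^2 n)$ space. Their configuration graphs yield error-tolerant linear programs of quasi-polynomial size. Kalai, Raz and Regev [13] used no-signaling proofs to show that approximating linear programs with preprocessing is hard, again by a quasi-polynomial reduction. Reductions of that size do not give hardness under P ≠ NC. To our knowledge, no polynomial-size reduction tolerating inverse-polynomial violations was known for linear or semidefinite programs.

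We use several known tools: low-degree extensions [15], hitting by expander walks [16], and pseudo-expectations [17, 18]. Sum-of-squares arguments about expander walks have been used for list decoding [19, 20]. The new step is to use such an argument to keep errors from multiplying along a computation.

## 3 Hardness of Regularized Loss Minimization

This section describes the construction, states the hardness results, and relates them to the tradeoff between computation and communication. The proofs are in the supplementary materials. We begin with notation.

The predictor is a matrix $W\in\mathbb R^{p\times p}$, and $E_{ab}$ is the matrix with a single 1 in position $(a,b)$. The regularizer is the matrix elastic net

$$g(W)=\tfrac12\|W\|_F^2+\mu\|W\|_*, \tag{2}$$

where $\|W\|_*$ is the sum of the singular values. The trace norm is standard in collaborative filtering [21], and $\nabla g^*$ is singular value thresholding [22]. We consider two groups of losses:

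- the regression losses $(y-z)^2$ and $|y-z|$, with $|y|\le1$;
- the margin losses $\max(0,1-yz)$, $\max(0,1-yz)^2$ and $\ln(1+e^{-yz})$, with $y=\pm1$.

**Definition 1.** *An entrywise instance is an instance of (1) with regularizer (2), $p^2\le n$ and $\lambda=n^{-1/2}$. Each example has the form $x_i=c_iE_{a_ib_i}$, with $c_i\in[1/2,1]$ for a margin loss and $c_i=1$ for a regression loss. All numbers are rationals with numerator and denominator at most $n$ in absolute value.*

These instances satisfy the assumptions of [1].

*Parallel time* means the depth of a uniform circuit family of polynomial size and bounded fan-in. NC is the class of problems with polylogarithmic parallel time. A promise problem is P-hard if every language in P reduces to it in logarithmic space. It is P-complete if it is also solvable in polynomial time.

We reduce from the NAND circuit value problem, which is P-complete [23]. A circuit with $s$ gates defines

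$$\pi_1=0,\qquad \pi_t=1-\pi_{a_t}\pi_{b_t}\quad(2\le t\le s,\ \ a_t,b_t<t),$$

and the task is to decide whether $\pi_s=1$. By padding, we may assume that $s$ exceeds any fixed constant.

### 3.1 The Reduction: The Basic Construction

Let $\ell=\lceil\log_2s\rceil$ and $h=\lceil\ell/\lceil\log_2\ell\rceil\rceil$. Let $r$ and $k$ be the least integers with $h^r\ge s$ and $\ell^k\ge128s^2$. Let $q$ be the least power of 4 with $q\ge4\ell rh$. Then

$$h,r,k=O(\ell/\log\ell),\qquad \log q=O(\log\ell). \tag{3}$$

Put $U=\mathbb F_q^r$, fix $H\subset\mathbb F_q$ of size $h$, and identify the gates with distinct points of $H^r$. Let $L_t:U\to\mathbb F_q$ be the polynomial of degree less than $h$ in each variable that equals 1 at gate $t$ and 0 elsewhere on $H^r$. The state of the computation after $t$ gates is encoded by the table

$$Y_t=\sum_{j\le t}\pi_jL_j.$$

In particular, $Y_t(a)=\pi_a$ for each gate $a\le t$. The reduction does not know these tables.

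We also need an expander on $U$. For every $M$, the Margulis–Gabber–Galil graph on $\mathbb Z_M^2$ is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [24, Theorem 8.2]. Its edges are given by fixed affine maps. Since $|U|$ is a square, an $O(\log\ell)$-th power of this graph is a graph on $U$ of degree $\ell^{O(1)}$ whose symmetric transition matrix $A$ satisfies

$$\|A-J\|^2\le\frac1{4\ell}. \tag{4}$$

Here $J$ has all entries $1/|U|$. A *walk* is a sequence $\sigma=(u_1,\dots,u_k)$ of successively adjacent vertices. A random walk starts at a uniform vertex and moves according to $A$.

> **The Basic Construction**
>
> **Unknowns:** a symbol $X_t(u)\in\mathbb F_q$, written as $\log_2q$ bits, for every $t\le s$ and $u\in U$.
>
> **Tests:**
> 1. *Start.* For every $u$: $X_1(u)=0$.
> 2. *Update.* For every $t\ge2$ and $u$: $X_t(u)=X_{t-1}(u)+\big(1-X_{t-1}(a_t)X_{t-1}(b_t)\big)L_t(u)$.
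> 3. *Line.* For every $t$, $u$ and $i\le r$, write $u^{i\leftarrow c}$ for $u$ with coordinate $i$ replaced by $c$. Interpolate the values $X_t(u^{i\leftarrow c})$, $c\in H$, by a polynomial of degree less than $h$. Its value at the $i$-th coordinate of $u$ must be $X_t(u)$.
> 4. *Output.* $X_s(s)=1$.
>
> **Blocks:** a block is either the set of bits read by one test, or the set of bits of $X_t(u_1),\dots,X_t(u_k)$ for one $t$ and one walk. Let $\mathcal S$ be the family of all sets of bits contained in a union of five blocks, and let $N=|\mathcal S|$.
>
> **Equations** on a symmetric matrix $M$ indexed by $\mathcal S$:
>
> (E1) $M_{S,S'}-M_{R,R'}=0$ whenever $S\triangle S'=R\triangle R'$.
>
> (E2) $\sum_{S\subseteq C}2^{|C|}\hat V(S)\,M_{\emptyset,S}=0$ for every test. Here $C$ is its block, $V=\sum_S\hat V(S)\chi_S$ is the indicator that the test fails, and $\chi_S=(-1)^{\text{sum of the bits in }S}$.

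Figure 1: From a circuit to linear equations on a matrix.

By (3), there are $s^{O(1)}$ blocks, each containing $O(\log s)$ bits. Hence $N=s^{O(1)}$, and the equations have integer coefficients of polynomial magnitude.

A member of $\mathcal S$ is named by five blocks and a mask, using $O(\log s)$ bits. Comparing the named sets and computing the coefficients both take logarithmic space. Thus the whole system can be written in logarithmic space.

**Remark:** The $k$ symbols along a walk form a fingerprint of the whole state. The proof tracks the probability that a random fingerprint is correct. If it is correct and the next gate reads correct inputs, it stays correct. A correct fingerprint occurs together with a wrong input with probability only about $1/s$, so the errors add over the $s$ gates instead of multiplying. This last estimate must hold for every positive semidefinite solution $M$, although such a solution need not come from any distribution over tables. Lemma 1 proves that it does.

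### 3.2 Hardness Analysis: The Limit of the Tradeoff

**Theorem 1.** *Fix any of the five losses, and let $\epsilon_P=n^{-1/2}$. Given an entrywise instance and a rational number $\theta$, it is P-complete to distinguish*

$$\min_WP(W)\le\theta-\epsilon_P\qquad\text{from}\qquad\min_WP(W)\ge\theta+\epsilon_P .$$

**Remark:** For the three smooth losses, these instances have condition number $1/(\lambda\gamma)=O(\sqrt n)$. Dual coordinate ascent solves them in $O(\log n)$ passes over the data [1]. They are easy by the usual sequential standards.

**Corollary 1.** *Consider the task of finding $\hat W$ with $P(\hat W)-\min P\le n^{-1/2}$ on entrywise instances.*

1. *It has polylogarithmic parallel time if and only if* P = NC.
2. *Suppose that, for some $c>0$, some language in P cannot be decided in parallel time $O(L^c)$ on inputs of length $L$. Then there is $c'>0$ such that the task cannot be done in parallel time $O(n^{c'})$.*

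**Tradeoff between Computation and Communication.** Consider any method that uses polynomially many machines and $T$ rounds, with $m$ local steps and one Reduce operation per round. A local step may be any operation of polylogarithmic parallel time, including a matrix inversion. The method then has parallel time $mT\cdot\mathrm{polylog}(n)$.

By Corollary 1, the computation per node $mT$ cannot be polylogarithmic unless P = NC. Under the hypothesis of part 2, it cannot even be $n^{o(1)}$. A method can move sequential work between local steps and communication rounds, but it cannot eliminate that work. For randomized methods the same argument applies, with bounded-error circuits in the hypotheses.

Theorem 1 follows from a statement about positive semidefinite (PSD) matrices. A *partial matrix* below is symmetric and has a set of prescribed entries that includes the diagonal.

**Theorem 2.** *From a circuit with $s$ gates one can compute, in logarithmic space, an integer $1/\rho_0\le s^{O(1)}$ and a partial matrix $B$ of order $p\le s^{O(1)}$. Its prescribed entries are multiples of $\rho_0$ in $[1,2]$, and the following hold.*

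- *If $\pi_s=1$, then $B$ has a PSD completion.*
- *If $\pi_s=0$, then every PSD matrix differs from $B$ by more than $\rho_0$ in some prescribed entry.*

### 3.3 A Constrained Variant and a Comparison with Parallel SDP Solvers

**A Constrained Variant.** In kernel learning the predictor is required to be PSD. Replace (2) by the function equal to $\frac12\|W\|_F^2$ on PSD matrices and $+\infty$ elsewhere, which is also 1-strongly convex. The approximation threshold is then sharp.

**Theorem 3.** *For entrywise instances with this regularizer and the square loss, $P(0)\le(1+2\sqrt n)\min P$. For every fixed $\zeta\in(0,1/2)$, approximating $\min P$ within a factor $n^{1/2-\zeta}$ is P-hard.*

**A Comparison with Parallel SDP Solvers.** Positive semidefinite programs of packing and covering type admit $(1+\epsilon)$-approximations in parallel time $\mathrm{poly}(1/\epsilon,\log n)$ [14]. This class includes the Goemans–Williamson relaxation [25], which maximizes $\sum_{ij}c_{ij}(1-\langle u_i,u_j\rangle)/2$ over unit vectors, for edge weights $c_{ij}\ge0$.

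**Corollary 2.** *For graphs with polynomially bounded integer weights, approximating the value of the Goemans–Williamson relaxation within additive error 1 is P-hard.*

The dependence on $1/\epsilon$ in such solvers therefore cannot be made polylogarithmic unless P = NC.

## 4 Conclusions

We have shown that regularized loss minimization is P-complete at statistically natural levels of regularization and accuracy. Within the problem class treated by DisDCA, training in polylogarithmic parallel time is possible exactly when it is possible for every polynomial-time computation.

We did not optimize the polynomial size of the reduction, so the exponent in Corollary 1 is small. The analysis of the walk uses a large PSD constraint. Whether a polynomial-size reduction exists for the $\ell_2$-regularized SVM remains open.

---

# Supplementary Materials

## 1 Proof of Theorem 1 and Theorem 2

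We analyze Figure 1 in three lemmas, then prove Theorem 2, and finally deduce Theorem 1.

Call a real function of the bits *$c$-local* if it is a linear combination of functions that each depend on a union of at most $c$ blocks.

Suppose that $M$ is PSD, has unit diagonal, and satisfies (E1). Then $\tilde{\mathrm E}[\chi_{S\triangle S'}]=M_{S,S'}$ defines a linear functional on the 10-local functions, which we call a *pseudo-expectation*. It satisfies $\tilde{\mathrm E}[1]=1$. For every 5-local $F$ it also satisfies $\tilde{\mathrm E}[F^2]=\hat F^\top M\hat F\ge0$. Applying this to $\sqrt G\,F$ gives

$$\tilde{\mathrm E}[GF^2]\ge0\quad\text{if $G\ge0$ depends on a union of $c\le5$ blocks and $F$ is $(5-c)$-local.} \tag{5}$$

Let $I_{t,u}$ be the indicator of $X_t(u)=Y_t(u)$. It depends on one block. Define

$$I_{t,\sigma}=\prod_{j=1}^kI_{t,u_j},\qquad Z_t=\mathrm E_\sigma[I_{t,\sigma}].$$

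Throughout, $\mathrm E_\sigma$, $\mathrm E_u$ and $\mathrm E_c$ are ordinary averages over a random walk, over $U$, and over $\mathbb F_q$.

**Lemma 1.** *Suppose that $\tilde{\mathrm E}[V]\le\delta$ for the failure indicator $V$ of every test. Then for every $t$ and every $a\in U$,*

$$\tilde{\mathrm E}\big[(1-I_{t,a})Z_t\big]\le\big(\ell^{-k}+8r\delta\big)^{1/2}.$$

*Proof of Lemma 1.* Fix $t$, and write $I_u=I_{t,u}$ and $\bar I=\mathrm E_uI_u$.

*Step 1: one random point.* Let $F=\sum_\alpha p_\alpha F_\alpha$ be a convex combination of $\{0,1\}$-valued functions, each depending on two blocks. For any test, $V(1-F_\alpha F_\beta)$ is nonnegative and depends on five blocks. By (5),

$$\tilde{\mathrm E}[VF^2]\le\tilde{\mathrm E}[V]\le\delta. \tag{6}$$

Fix $u\in U$ and $i\le r$, and let $c_0$ be the $i$-th coordinate of $u$. For $c\in\mathbb F_q$, let $V_c$ be the failure indicator of the line test at $u^{i\leftarrow c}$ in direction $i$. All these tests use the same interpolating polynomial. Let $I'_c$ indicate that its value at $c$ equals $Y_t(u^{i\leftarrow c})$. Pointwise,

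$$I_{u^{i\leftarrow c}}\le I'_c+V_c,\qquad I'_{c_0}\le I_u+V_{c_0},\qquad \mathrm E_cI'_c\le I'_{c_0}+h/q .$$

To see the last inequality, note that $Y_t$ has degree less than $h$ on the line. The interpolant therefore either equals it or agrees with it at fewer than $h$ points.

Each of the three inequalities involves one block. Multiplying them by $F^2$ and using (5) and (6), we get

$$\tilde{\mathrm E}\big[(\mathrm E_cI_{u^{i\leftarrow c}}-I_u)F^2\big]\le\frac hq\tilde{\mathrm E}[F^2]+2\delta .$$

Now start at $a$ and replace its $r$ coordinates, one at a time, by independent uniform elements of $\mathbb F_q$. Average the last inequality at each stage and sum. The left sides telescope. Since $rh/q\le1/(4\ell)$,

$$\tilde{\mathrm E}\big[(\bar I-I_a)F^2\big]\le\frac1{4\ell}\tilde{\mathrm E}[F^2]+2r\delta. \tag{7}$$

*Step 2: a random walk.* Define functions of the bits by

$$f_0(u)=1-I_a,\qquad f_{j+1}(u)=I_u\sum_vA_{uv}f_j(v)\quad(0\le j<k).$$

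Put $\bar f_j=\mathrm E_uf_j(u)$ and $Q_j=\mathrm E_u\tilde{\mathrm E}[f_j(u)^2]$.

Each $f_j(u)$, and hence $\bar f_j$, is a convex combination of products $(1-I_a)I_{u_1}\cdots I_{u_j}$ taken along initial segments of walks. Each such product depends on two blocks. Also $I_a\bar f_j=0$ identically. Applying (7) with $F=\bar f_j$ gives

$$\tilde{\mathrm E}[\bar I\,\bar f_j^{\,2}]\le\frac1{4\ell}\tilde{\mathrm E}[\bar f_j^{\,2}]+2r\delta. \tag{8}$$

The matrix $\Gamma_{uv}=\tilde{\mathrm E}[f_j(u)f_j(v)]$ is PSD, because every linear combination of the $f_j(u)$ is 2-local. Its trace is $|U|Q_j$. Let $d_j=(A-J)f_j$. From $\|J\|=1$ and (4),

$$\tilde{\mathrm E}[\bar f_j^{\,2}]=\frac{\operatorname{tr}(J\Gamma)}{|U|}\le Q_j,\qquad
\mathrm E_u\tilde{\mathrm E}[d_j(u)^2]=\frac{\operatorname{tr}((A-J)^2\Gamma)}{|U|}\le\frac{Q_j}{4\ell}. \tag{9}$$

Since $f_{j+1}(u)=I_u(\bar f_j+d_j(u))$, we have the identity

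$$2I_u\bar f_j^{\,2}+2d_j(u)^2-f_{j+1}(u)^2=I_u\big(\bar f_j-d_j(u)\big)^2+2(1-I_u)d_j(u)^2 .$$

The right side has nonnegative pseudo-expectation by (5). Averaging over $u$ and using (8) and (9), we obtain

$$Q_{j+1}\le Q_j/\ell+4r\delta .$$

As $Q_0\le1$ and $\ell\ge2$, it follows that $Q_k\le\ell^{-k}+8r\delta$.

Finally, $\bar f_k=(1-I_a)Z_t$. Nonnegativity of $\tilde{\mathrm E}[(\bar f_k-\tilde{\mathrm E}\bar f_k)^2]$ and the first bound in (9) give $(\tilde{\mathrm E}\bar f_k)^2\le\tilde{\mathrm E}[\bar f_k^{\,2}]\le Q_k$. $\square$

**Lemma 2.** *If $\pi_s=0$, no pseudo-expectation has $\tilde{\mathrm E}[V]\le s^{-3}$ for all tests.*

*Proof of Lemma 2.* Suppose that one does, and put $\delta=s^{-3}$. For large $s$ we have $8r\delta\le1/(128s^2)$, so the bound in Lemma 1 is at most $\eta=1/(8s)$.

Fix a walk $\sigma$. Let $V_{t,\sigma}$ be the sum of the failure indicators of the $k$ start tests (for $t=1$) or update tests (for $t\ge2$) at its vertices. Let $V_{\rm out}$ be the failure indicator of the output test. Pointwise,

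$$I_{1,\sigma}\ge1-V_{1,\sigma},$$

$$I_{t,\sigma}\ge I_{t-1,\sigma}-I_{t-1,\sigma}(1-I_{t-1,a_t})-I_{t-1,\sigma}(1-I_{t-1,b_t})-V_{t,\sigma},$$

$$I_{s,\sigma}\le I_{s,\sigma}(1-I_{s,s})+V_{\rm out}.$$

The second inequality holds because a correct fingerprint, correct gate inputs and passed update tests together give a correct new fingerprint. The third holds because $Y_s(s)=0$.

Each inequality depends on at most three blocks. For the second, these are two walk blocks and the block of one update test. By (5), we may apply $\tilde{\mathrm E}$ and then average over $\sigma$. With Lemma 1 this gives

$$\tilde{\mathrm E}Z_1\ge1-k\delta,\qquad \tilde{\mathrm E}Z_t\ge\tilde{\mathrm E}Z_{t-1}-2\eta-k\delta,\qquad \tilde{\mathrm E}Z_s\le\eta+\delta .$$

Therefore $1\le2s\eta+(sk+1)\delta=\frac14+o(1)$, a contradiction. $\square$

**Lemma 3.** *Let $\xi=1/(4N^2s^3)$. If $\pi_s=1$, some PSD matrix with unit diagonal satisfies (E1) and (E2). If $\pi_s=0$, no PSD matrix with diagonal entries within $\xi$ of 1 satisfies all these equations within $\xi$.*

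*Proof of Lemma 3.* If $\pi_s=1$, the assignment $X=Y$ passes every test. Take $M_{S,S'}=\chi_S(Y)\chi_{S'}(Y)$.

Now let $\pi_s=0$, and suppose that an approximate solution $M$ exists. Group its positions by the value of $S\triangle S'$. The group with value $\emptyset$ is the diagonal. Form $M'$ by setting the diagonal to 1 and replacing all entries of each other group by one entry of that group.

Then $M'$ is symmetric and differs from $M$ by at most $\xi$ in each entry, so $\|M'-M\|\le N\xi$. Consequently

$$M''=\frac{M'+N\xi\,\mathrm{Id}}{1+N\xi}$$

is PSD, has unit diagonal, and satisfies (E1) exactly.

The entries of $M'$ have absolute value at most 2, so $M''$ differs from $M$ by at most $3N\xi$ in each entry. A failure indicator has at most $N$ Fourier coefficients, each of absolute value at most 1. Since $M$ satisfies (E2) within $\xi$, the pseudo-expectation of $M''$ obeys

$$\tilde{\mathrm E}[V]\le\xi+3N^2\xi\le s^{-3}$$

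for every test. This contradicts Lemma 2. $\square$

### 1.1 Proof of Theorem 2

We replace the linear equations by prescribed inner products. Write each nontrivial equation as $\sum_jc_jM_{S_j,S'_j}=0$, with nonzero integers $c_j$. Let $\Lambda=N^2$, so that $\Lambda\ge2$ and $\sum_j|c_j|\le\Lambda$ for every equation.

*Base vectors.* Introduce a vector $v_S$ for each $S\in\mathcal S$. Introduce two new vectors $e_j,e'_j$ for each term of each equation. Prescribe that all base vectors have norm 1. Prescribe that distinct base vectors are orthogonal, except that the products $\langle v_S,v_{S'}\rangle$ and $\langle e_j,e'_j\rangle$ are left free.

*Derived vectors.* For each term, introduce a pair of vectors intended to equal

$$v_{S_j}+e_j\qquad\text{and}\qquad v_{S'_j}-e'_j .$$

For each equation, introduce a pair intended to equal

$$\textstyle\sum_jc_je_j\qquad\text{and}\qquad\sum_je'_j .$$

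Every derived vector $z$ thus has an intended value $\hat z=\sum_i\alpha_ib_i$. Here the $b_i$ are base vectors prescribed to be orthonormal, and $\|\alpha\|_1\le\Lambda$. Prescribe $\langle z,b_i\rangle=\alpha_i$ and $\|z\|^2=\sum_i\alpha_i^2$. Also prescribe that the two vectors of each pair are orthogonal.

Suppose that $\pi_s=1$. Choose the $v_S$ with the Gram matrix $M$ of Lemma 3. Place each pair $e_j,e'_j$ in its own new orthogonal plane, with $\langle e_j,e'_j\rangle=M_{S_j,S'_j}$. Setting $z=\hat z$ meets every prescription.

Suppose that $\pi_s=0$ and that some vectors meet all prescribed inner products within $\rho=(\xi/(20\Lambda^3))^2$. Expanding the square gives

$$\|z-\hat z\|^2\le(1+\|\alpha\|_1)^2\rho\le4\Lambda^2\rho .$$

Also $\|z\|,\|\hat z\|\le2\Lambda$. Each pair $z,z'$ therefore satisfies

$$|\langle\hat z,\hat z'\rangle|\le\rho+8\Lambda^2\sqrt\rho\le9\Lambda^2\sqrt\rho .$$

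Expanding this inner product for the two kinds of pairs yields

$$\big|\langle v_{S_j},v_{S'_j}\rangle-\langle e_j,e'_j\rangle\big|\le10\Lambda^2\sqrt\rho,\qquad
\Big|\sum_jc_j\langle e_j,e'_j\rangle\Big|\le10\Lambda^2\sqrt\rho .$$

Hence the Gram matrix of the $v_S$ satisfies every equation within $20\Lambda^3\sqrt\rho=\xi$. Its diagonal is within $\rho\le\xi$ of 1. This contradicts Lemma 3.

It remains to move the prescribed values into $[1,2]$. They are integers in $[-\Lambda^2,\Lambda^2]$. Add $3\Lambda^2$ to each of them. Introduce one more vector $o$, and prescribe its inner product with every vector, including itself, to be $3\Lambda^2$.

An exact solution of the old system gives one of the new system: take $o$ orthogonal to all the old vectors and add it to each. Conversely, a solution of the new system with error $\rho/4$ gives one of the old system with error $\rho$, by subtracting $o$ from each other vector.

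Divide all prescribed values by $2\Lambda^2$ to obtain $B$, and put $\rho_0=\rho/(8\Lambda^2)$. PSD matrices are exactly Gram matrices, so both claims follow. All numbers have $O(\log s)$ bits, and the construction takes logarithmic space. $\square$

### 1.2 Proof of Theorem 1

Since $P(0)\le1$, the minimizer lies in the ball $\|W\|_F^2\le2/\lambda$. The objective is convex and can be evaluated to the required accuracy in polynomial time. The ellipsoid method [26] therefore solves the problem in polynomial time.

For hardness, take $B$ from Theorem 2, and let $\Omega$ be its set of prescribed positions. We create three examples for each $(a,b)\in\Omega$, and define constants $\omega$ and $\psi_*$.

- For a regression loss, use three copies of $(E_{ab},B_{ab}/2)$. Put $\omega=1/2$ and $\psi_*=0$.
- For a margin loss, use $x=E_{ab}/B_{ab}$ with the labels $+1,+1,-1$. The average loss of these examples is $\psi(W_{ab}/B_{ab})$, where $\psi(z)=\frac23\phi(z;1)+\frac13\phi(z;-1)$. Let $\omega$ minimize $\psi$, and let $\psi_*=\psi(\omega)$.

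For the hinge loss, $\omega=1$ and the one-sided slopes of $\psi$ there are $\mp1/3$. For the squared hinge and logistic losses, $\omega=1/3$ and $\omega=\ln2$ respectively, and $\psi''(\omega)>0$.

In every case $\omega\in[1/3,1]$. By convexity and $B_{ab}\in[1,2]$, there is an absolute constant $c_0>0$ such that the three examples have average loss at least

$$\psi_*+c_0\min\{1,(W_{ab}-\omega B_{ab})^2\}. \tag{10}$$

Their average loss equals $\psi_*$ when $W_{ab}=\omega B_{ab}$.

Write $\nu=\lambda\mu$ and $\theta_0=\psi_*+\nu\omega\operatorname{tr}B$. Note that $\operatorname{tr}B\le2p$. We will choose $\nu\le1$ below.

*The case $\pi_s=1$.* Let $W$ be $\omega$ times a PSD completion of $B$. Then $\|W\|_F\le\|W\|_*=\omega\operatorname{tr}B$, so

$$\min P\le\theta_0+2\lambda p^2. \tag{11}$$

*The case $\pi_s=0$.* Suppose that $P(W)\le\theta_0+\nu^2$, and let $\Delta=\max_{(a,b)\in\Omega}|W_{ab}-\omega B_{ab}|$. By (10),

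$$\frac{c_0}{p^2}\min\{1,\Delta^2\}+\nu\|W\|_*\le\nu\omega\operatorname{tr}B+\nu^2\le3p\nu .$$

Also $\operatorname{tr}W\ge\omega\operatorname{tr}B-p\Delta$. For $\nu<c_0/(3p^3)$ we conclude that

$$\Delta\le(3p^3\nu/c_0)^{1/2},\qquad \|W\|_*\le3p,\qquad \|W\|_*-\operatorname{tr}W\le\nu+p\Delta .$$

Take a singular value decomposition $W=\sum_i\sigma_iu_iv_i^\top$, and let $W'=\sum_i\sigma_iu_iu_i^\top$. The matrix $W'$ is PSD, and

$$\|W-W'\|_F^2=\sum_i\sigma_i^2\|v_i-u_i\|^2\le6p\big(\|W\|_*-\operatorname{tr}W\big).$$

Thus $W'/\omega$ matches $B$ on $\Omega$ within

$$3\Big(\Delta+\sqrt{6p(\nu+p\Delta)}\Big)=O(p^{7/4}\nu^{1/4}).$$

Choose $\nu=\rho_0^4/(Cp^7)$, where $C$ is a sufficiently large constant integer. The error is then at most $\rho_0$, contrary to Theorem 2. Hence

$$\min P>\theta_0+\nu^2. \tag{12}$$

*Parameters.* Let $R$ be the least multiple of $3|\Omega|$ that is at least $16p^2/\nu^2$. Repeat all examples equally often until $n=R^2$. This leaves the average loss unchanged. Set $\lambda=\epsilon_P=1/R$ and $\mu=\nu R$. Then $n=s^{O(1)}$, the instance is entrywise, and

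$$2\lambda p^2\le\nu^2/8,\qquad\epsilon_P\le\nu^2/16 .$$

Take for $\theta$ a rational within $\nu^2/8$ of $\theta_0+\nu^2/2$. Only $O(\log s)$ bits are needed, and they can be computed in logarithmic space. By (11) and (12), $\min P\le\theta-\epsilon_P$ if $\pi_s=1$, and $\min P\ge\theta+\epsilon_P$ if $\pi_s=0$. $\square$

## 2 Derivations of the Consequences

### 2.1 Proof of Corollary 1

Let $\hat W$ be $\epsilon_P$-optimal for the instance just constructed. Then $P(\hat W)\le\theta_0+3\nu^2/16$ if $\pi_s=1$, and $P(\hat W)>\theta_0+\nu^2$ otherwise. Evaluating $P(\hat W)$ within $\epsilon_P$ therefore decides the circuit.

This evaluation is in NC. The losses and the Frobenius norm are immediate. For the trace norm, note that $\|\hat W\|_F^2\le4/\lambda$. On $[0,4/\lambda]$, a Bernstein polynomial of polynomial degree approximates the square root to inverse-polynomial accuracy. We evaluate it at $\hat W^\top\hat W$ by balanced trees of matrix products and take the trace.

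Logspace reductions are also in NC. Thus an algorithm with parallel time $\tau(n)$, for nondecreasing $\tau$, gives every language in P parallel time $\tau(L^{O(1)})+\mathrm{polylog}(L)$. This proves part 2 and the forward direction of part 1.

Conversely, if P = NC, every output bit of the ellipsoid method can be computed in NC. $\square$

### 2.2 Proof of Theorem 3

For each example, the prediction $z$ satisfies $z^2\le\|W\|_F^2$. Moreover,

$$(y-z)^2+\frac\lambda2z^2\ge\frac\lambda{2+\lambda}y^2 .$$

Averaging over the examples gives $P(0)\le(1+2/\lambda)\min P$.

For hardness, use the examples $(E_{ab},B_{ab}/2)$ for $(a,b)\in\Omega$, repeated equally often, with $n$ a square and $\lambda=n^{-1/2}$. If $\pi_s=1$, half of a PSD completion has objective at most $\lambda p^2/2$. If $\pi_s=0$, Theorem 2 shows that every PSD matrix has average loss greater than $\rho_0^2/(4p^2)$.

The ratio of these two bounds is $\sqrt n\,\rho_0^2/(2p^4)$. It exceeds $n^{1/2-\zeta}$ when $n$ is a sufficiently large polynomial in $s$. Any value between $\min P$ and $n^{1/2-\zeta}\min P$ then decides the circuit. $\square$

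### 2.3 Proof of Corollary 2

Take $B$ from Theorem 2. Put $r_a=\sqrt{B_{aa}}$ and, for each prescribed pair $a<b$, put $r_{ab}=\sqrt{B_{aa}+B_{bb}+2B_{ab}}$. For unit vectors $u_a,u_{ab}$, define

$$\Phi=\sum_{a<b\text{ prescribed}}\|r_au_a+r_bu_b+r_{ab}u_{ab}\|^2 .$$

If $B$ has a PSD completion, choose the vectors $r_au_a$ to realize it, and set $u_{ab}=-(r_au_a+r_bu_b)/r_{ab}$. Then $\Phi=0$.

If $\pi_s=0$, the vectors $r_au_a$ match the diagonal of $B$, so they miss some off-diagonal entry by more than $\rho_0$. For that pair,

$$\big|\,\|r_au_a+r_bu_b\|^2-r_{ab}^2\,\big|>2\rho_0 .$$

Both lengths are less than 3, so they differ by more than $\rho_0/3$. Hence $\Phi>\rho_0^2/9$.

Form a graph with one triangle $\{a,b,ab\}$ for each prescribed pair. Give each edge the product of the $r$-values at its ends as its weight. Then $\Phi$ equals $\sum(r_a+r_b+r_{ab})^2$ minus four times the Goemans–Williamson objective. The optimum of the relaxation is therefore $\frac14\sum(r_a+r_b+r_{ab})^2$ in the first case, and more than $\rho_0^2/36$ below that value in the second.

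Multiply the weights by a sufficiently large polynomial in $s$ and round them to integers. Rounding changes the optimum by at most the number of edges. The scaled gap can be made larger than any fixed multiple of that number, so an estimate within additive error 1 still distinguishes the two cases. $\square$
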